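# Near-Minimax Regret of Reward Biased Maximum Likelihood Estimation in Constrained MDPs with Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a version of Reward Biased Maximum Likelihood Estimation (RBMLE) for average-reward constrained MDPs that needs no tuning and competes with any compact class of stationary policies. With $S$ states, $A$ actions, bias span $B$ and gap $\Delta$, its regrets, counted without cancellations, have leading term $\min\{K/\Delta,\sqrt{KT}\}$, where $K=B\log(2B)\,SA(S+\log T)$. We show that this is minimax optimal up to a factor $\log(2B)$, and up to an absolute constant in a range of parameters.

## 1. Introduction

Let $x(t)$ be a Markov chain on a set $X$ of $S\ge2$ states, driven by actions $u(t)$ from a set $U$ of size $A$. Put $Z=X\times U$ and $z(t)=(x(t),u(t))$. After a pair $z$, the next state has an unknown law $p_z$. The reward $r$ and the costs $c_1,\dots,c_I$ are known functions $Z\to[0,1]$, and the budgets $b_i\in[0,1]$ are known. Write $\bar r(\pi)$ and $\bar c_i(\pi)$ for the long-run averages under a stationary policy $\pi$. Given a compact class $\Pi$ of stationary randomized policies, the constrained MDP (CMDP) is
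$$r^\star=\max\{\bar r(\pi):\ \pi\in\Pi,\ \bar c_i(\pi)\le b_i\text{ for all }i\}.\tag{1}$$

RBMLE is due to Kumar and Becker (1982), and Mete et al. (2021) studied its regret. Singh (2021) applied it to (1) with one constraint and finite $\Pi$. That algorithm needs the support of $p$, a lower bound $p_{\min}$ on its positive entries, and a lower bound on the gap $\Delta$. Tracing the constants in its main theorem gives reward and cost regrets of order
$$\frac{T_p\,S^8A^2\log T}{p_{\min}\,\Delta^3},$$
where $T_p$ is the largest mean hitting time. Theorem 10 below replaces this by
$$\min\Big\{\frac{K_B}{\Delta},\sqrt{K_BT}\Big\}+K_H,\qquad K_L:=L\log(2L)\,SA\,(S+\log T).\tag{2}$$
Here $B\le H\le T_p$ are the bias span and the hitting time within $\Pi$. The class may be infinite and the number of constraints is arbitrary. No side information or strict feasibility is needed, and errors at different times are not allowed to cancel.

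Theorem 11 gives a lower bound for small gaps and long horizons, for all learners that select policies from $\Pi$. It matches (2) up to a factor $\log(2B)$. It also shows that none of three features of (2) can be removed: the term $S^2$, the $\log T$ under the square root, and the factor $\log B$.

We first explain why the episodes must depend on the data.

**Lemma 1.** *There are two kernels with the same support, $p_{\min}$ and gap, and a class of two policies, with the following property. No learner that keeps one policy throughout episodes of lengths $2,4,8,\dots$ has expected reward regret $O(\log T)$ on both kernels.*

*Proof.* Take $X=\{0,1\}$, $U=\{1,2\}$, $r(x,u)=x$, zero costs, and the two constant policies. Action 1 leads to state 1 with probability $1/2$. Action 2 does so with probability $1/4$ under $p$ and $3/4$ under $p'$. Up to $O(1)$, the regret is a quarter of the expected number of wrong actions.

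Logarithmic regret under $p$ forces action 2 to be used in episode $k$ with probability $O(k2^{-k})$. This is summable, so for some $t_0$ there is a positive probability that action 2 is never used after $t_0$. On this event the likelihood ratio of $p'$ to $p$ stays above $3^{-t_0}$. The event therefore has positive probability under $p'$, where it causes linear regret. ∎

This is the schedule used by Singh (2021), so the logarithmic bound stated there does not hold for that algorithm as written. We use no result of that paper.

## 2. System Model

**Assumption 1.** Every $\pi\in\Pi$ induces an irreducible chain under $p$, and (1) is feasible.

Write $p_zh=\sum_yp_z(y)h(y)$ and $P_\pi h(x)=\sum_u\pi(u|x)\,p_{x,u}h$. A law $\nu$ on $Z$, with state marginal $\nu(x)$, is *invariant* for a kernel $\theta$ and a policy $\pi$ if
$$\nu(x,u)=\nu(x)\pi(u|x),\qquad \nu(y)=\sum_z\nu(z)\theta_z(y).$$
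Let $\mu_\pi$ be the invariant law for $(p,\pi)$. Thus $\bar f(\pi)=\mu_\pi(f)$ for $f\in\mathcal F:=\{r,c_1,\dots,c_I\}$.

**Definition 2 (Hitting time and span).** Let $m^\pi_y(x)$ be the mean time to reach $y$ from $x$ under $\pi$, with $m^\pi_y(y)=0$. For $f\in\mathcal F$, the bias $h^\pi_f$ is the solution with minimum zero of
$$h(x)-P_\pi h(x)=\sum_u\pi(u|x)f(x,u)-\bar f(\pi).\tag{3}$$
Set $H=\max m^\pi_y(x)$ and $B=1\vee\max h^\pi_f(x)$, with maxima over $\pi\in\Pi$ and all $x,y,f$.

Compactness makes $H$ finite. Summing (3) along a path until it reaches a zero of $h$ gives $B\le H$. The mean return time to $y$ is $1/\mu_\pi(y)$, so
$$1+P_\pi m^\pi_y(x)-m^\pi_y(x)=\mathbf 1\{x=y\}/\mu_\pi(y).\tag{4}$$

**Definition 3 (Divergences).** $KL(P,P')$ is the Kullback–Leibler divergence, and $\mathrm{He}(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Recall that $\sqrt{\mathrm{He}}$ is a metric and that $\mathrm{He}\le\min\{2,KL\}$.

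**Definition 4 (Loss and gap).** The loss of a policy is
$$g(\pi)=\max\Big\{0,\ r^\star-\bar r(\pi),\ \max_i(\bar c_i(\pi)-b_i)\Big\}\in[0,1].$$
The gap $\Delta$ is the infimum of the positive losses in $\Pi$, and equals 1 if there are none.

For finite $\Pi$, $\Delta$ is positive and at least the smaller of the usual reward and cost gaps. We read $1/0$ as $\infty$. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

**Learning Regrets.** At time $t$ a learner sees the past and $x(t)$, selects $\pi(t)\in\Pi$, and draws $u(t)$ from that policy. We study
$$\mathcal R_r(T)=\sum_{t\le T}\big(r^\star-r(z(t))\big),\qquad \mathcal R_{c_i}(T)=\sum_{t\le T}\big(c_i(z(t))-b_i\big),\qquad G(T)=\sum_{t\le T}g(\pi(t)).$$
The first two are the regrets of Singh (2021), without the slack added there to the budget. The third forbids cancellations. It is the criterion of Chen, Gangrade and Saligrama (2022), who obtain logarithmic bounds for safe bandits.

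For episodic CMDPs, Efroni et al. (2020) and Stradi et al. (2024) give $\tilde O(\sqrt T)$ bounds without cancellations. For average-reward CMDPs with unrestricted policies, Chen, Jain and Luo (2022) and Yu et al. (2026) give $\tilde O(\sqrt T)$ bounds with cancellations. They also cover weakly communicating models, which we do not. Instance-dependent results exist for sample complexity (Jiang and Ye, 2024) and for episodic step-wise constraints (Zuo et al., 2026). Graves and Lai (1997) treat restricted classes asymptotically and without constraints. We know of no earlier result that determines how the regret in (1) scales with $S$, $A$, $B$, $\Delta$ and $T$.

## 3. The RBMLE-Based Learning Algorithm

Let $n(z;t)$ count the uses of $z$ before time $t$, and let $\hat p_z(t)$ be the empirical law of the states that followed. The product $n\cdot KL$ is zero when $n=0$. Put
$$\beta(t)=2S+8\log(SAt).$$
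Episode $\mathcal E_k$ starts at time $\tau_k$, with $\tau_1=1$. We write $n_k(z)$, $\hat p_{k,z}$ and $\beta_k$ for the values at $\tau_k$, and $\bar n_k(z)=n_k(z)\vee1$.

**The algorithm.** In episode $k$, do the following.

(i) Consider all triples $(\theta,\pi,\nu)$ in which $\theta$ is a kernel, $\pi\in\Pi$, $\nu$ is invariant for $(\theta,\pi)$, and $\nu(c_i)\le b_i$ for all $i$. Choose one, $(\theta_k,\pi_k,\nu_k)$, that maximizes
$$\beta_k\,\nu(r)-\sum_z\big[n_k(z)KL(\hat p_{k,z},\theta_z)-\beta_k\big]_+.\tag{5}$$

(ii) Follow $\pi_k$ until some pair $z$ has been used $\bar n_k(z)$ times within the episode.

The triples form a nonempty compact set and (5) is upper semicontinuous, so a maximizer exists. Step (ii) is the doubling rule of Jaksch et al. (2010). Every completed episode doubles a count or makes one positive. Hence at most
$$k_T=1+SA(1+\log_2T)$$
episodes start by time $T$. Also $|\mathcal E_k|\le\sum_z\bar n_k(z)\le\tau_k+SA$.

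**Intuitive description.** The plain likelihood penalty charges the true kernel for sampling noise. The earlier analysis outweighs this charge with a reward bias proportional to $1/\Delta$. The positive part in (5) waives the charge, so the bias need not depend on the gap. The result is a soft form of optimism over KL confidence sets (Filippi et al., 2010).

## 4. Preliminary Results

Fix $T$ and truncate the last episode at $T$. For the analysis only, set
$$\beta=\beta(T),\qquad s_k(z)=\min\{1,\beta/\bar n_k(z)\}.$$
Let $\mathcal G_t$ be the event that $n(z;t)KL(\hat p_z(t),p_z)\le\beta(t)$ for all $z$. Episode $k$ is *good* if $\mathcal G_{\tau_k}$ holds. The following lemma is proved in Section 8.

**Lemma 5.** $\mathbb P(\mathcal G_t^c)\le(SAt)^{-3}$.

**Lemma 6.** *In a good episode, $\nu_k(r)\ge r^\star$ and $\mathrm{He}(p_z,\theta_{k,z})\le6s_k(z)$ for all $z$.*

*Proof.* Let $\pi^\star$ solve (1). The triple $(p,\pi^\star,\mu_{\pi^\star})$ has no penalty, so the maximum of (5) is at least $\beta_kr^\star\ge0$. Thus $\nu_k(r)\ge r^\star$, and the penalty of $\theta_k$ is at most $\beta_k$. In particular $n_k(z)KL(\hat p_{k,z},\theta_{k,z})\le2\beta_k$. If $n_k(z)\ge1$, then
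$$\mathrm{He}(p_z,\theta_{k,z})\le2\,\mathrm{He}(\hat p_{k,z},p_z)+2\,\mathrm{He}(\hat p_{k,z},\theta_{k,z})\le6\beta/n_k(z).$$
When $s_k(z)=1$, use $\mathrm{He}\le2$. ∎

Nothing is known about the mixing of $\theta_k$, which may even be reducible. The next lemma lets us work with the bias and the invariant law of the true kernel only. Its starting point is the hitting-time perturbation identity of Cho and Meyer (2000).

**Lemma 7.** *Let $\pi\in\Pi$ and $\mu=\mu_\pi$, and let $\nu$ be invariant for $(\theta,\pi)$. Suppose that $H\sum_z\mu(z)\mathrm{He}(p_z,\theta_z)\le1/64$. Then $\nu\le2\mu$, and for $f\in\mathcal F$,*
$$|\nu(f)-\mu(f)|\le2\sum_z\mu(z)\,|(\theta_z-p_z)h^\pi_f|.\tag{6}$$

*Proof.* Invariance gives, for every function $h$ on $X$,
$$\nu(h-P_\pi h)=\sum_z\nu(z)(\theta_z-p_z)h.\tag{7}$$
Let $y$ maximize $\nu(y)/\mu(y)$, and call the maximum $\lambda$. Both laws use the policy $\pi$, so $\nu\le\lambda\mu$ on $Z$. Integrating (4) against $\nu$ and using (7),
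$$\lambda-1=\sum_z\nu(z)(p_z-\theta_z)m^\pi_y\le\lambda\sum_z\mu(z)|(\theta_z-p_z)m^\pi_y|.$$
By (4), Lemma 16(b) applies to $m^\pi_y$ with $\Gamma=H$. It bounds the last sum by $\sqrt{1/8}+1/64<1/2$. Hence $\lambda\le2$. For $h=h^\pi_f$, the left side of (7) equals $\nu(f)-\mu(f)$, which gives (6). ∎

Fix $\epsilon\in(0,1)$, put $a=1/(768H)$ and $a'=\epsilon^2/(3072B)$, and define
$$\phi(s)=\frac sa\,\mathbf 1\{s>a\}+\frac{10B\sqrt s}{\epsilon}\,\mathbf 1\{s>\epsilon^2\}+\frac s{a'}\,\mathbf 1\{a'<s\le\epsilon^2\}.\tag{8}$$

**Corollary 8.** *If episode $k$ is good and $g(\pi_k)>\epsilon$, then $\mu_{\pi_k}(\phi\circ s_k)\ge1$.*

*Proof.* Write $\mu=\mu_{\pi_k}$ and $s=s_k$. If $\mu(s)>2a$, then $\mu(s\mathbf 1\{s>a\})>a$, and the first term of (8) suffices.

Otherwise Lemma 6 shows that Lemma 7 applies. Since $\nu_k(r)\ge r^\star$ and $\nu_k(c_i)\le b_i$, some $f\in\mathcal F$ has $|\nu_k(f)-\mu(f)|>\epsilon$. The sum in (6) therefore exceeds $\epsilon/2$. So its part over $\{s>\epsilon^2\}$ or its part over $\{s\le\epsilon^2\}$ exceeds $\epsilon/4$.

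In the first case, Lemma 16(a) gives $\sqrt6\,B\,\mu(\sqrt s\,\mathbf 1\{s>\epsilon^2\})>\epsilon/4$. Since $4\sqrt6<10$, the second term of (8) suffices.

In the second case, put $D=6\mu(s\mathbf 1\{s\le\epsilon^2\})$. Lemma 16(b) gives $\sqrt{8BD}+BD>\epsilon/4$, which forces $BD>\epsilon^2/256$. Thus $\mu(s\mathbf 1\{s\le\epsilon^2\})>2a'$. The pairs with $s\le a'$ contribute at most $a'$, so the third term suffices. ∎

**Lemma 9.** *Suppose $\tau_k\le T$, and let $\mathbb E_k$ be the expectation given the history at the start of episode $k$. If $F:Z\to[0,\infty)$ is determined by that history and $\mu_{\pi_k}(F)\ge1$, then*
$$\mathbb E_k|\mathcal E_k|\le H+\mathbb E_k\sum_{t\in\mathcal E_k}F(z(t)).$$

*Proof.* Whether $t\in\mathcal E_k$ is known before $u(t)$ is drawn. Sum (4) at $x=x(t)$ over the episode and take expectations. The terms in $m^{\pi_k}_y$ telescope, so the expected number of visits to $y$ is at least $\mu_{\pi_k}(y)(\mathbb E_k|\mathcal E_k|-H)$. Multiplying by $\sum_u\pi_k(u|y)F(y,u)$ and summing over $y$,
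$$\mathbb E_k\sum_{t\in\mathcal E_k}F(z(t))\ge\mu_{\pi_k}(F)\,\big(\mathbb E_k|\mathcal E_k|-H\big).$$
This gives the claim if the last factor is positive. Otherwise the claim is trivial. ∎

## 5. Regret Analysis

Let $N_\epsilon(T)$ be the number of times $t\le T$ with $g(\pi(t))>\epsilon$. Then
$$G(T)=\int_0^1N_\epsilon(T)\,d\epsilon.\tag{9}$$
As in Jaksch et al. (2010) and Dann et al. (2017), we bound the regret by counting such times for every $\epsilon$.

**Theorem 10.** *Under Assumption 1, the algorithm of Section 3 satisfies, for all $T\ge1$ and $\epsilon\in(0,1)$,*
$$\mathbb EN_\epsilon(T)\le C\Big(\frac{K_B}{\epsilon^2}+K_H\Big),\tag{10}$$
*where $K_L=L\log(2L)SA(S+\log T)$. Moreover, each of $\mathbb EG(T)$, $\mathbb E\mathcal R_r(T)$ and $\mathbb E\mathcal R_{c_i}(T)$ is at most*
$$C\Big(\min\Big\{\frac{K_B}\Delta,\sqrt{K_BT}\Big\}+K_H\Big).\tag{11}$$

*Proof.* The bounds are trivial for $T<SA$. So let $T\ge SA$, which gives $\beta\le C(S+\log T)$.

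*(i) Episodes that are not good.* By Lemma 5, their expected total length is at most $\sum_{t\ge1}(t+SA)(SAt)^{-3}\le1$.

*(ii) Good episodes with loss above $\epsilon$.* Whether an episode is of this kind is determined at its start. By Corollary 8 and Lemma 9, their expected total length is at most
$$Hk_T+\mathbb E\sum_k\sum_{t\in\mathcal E_k}\phi\big(s_k(z(t))\big).$$
Fix $z$. If its $j$-th use falls in episode $k$, then $j/2\le\bar n_k(z)\le j$. Hence
$$\min\{1,\beta/j\}\le s_k(z)\le\min\{1,2\beta/j\}.$$
On every path, the three terms of (8), summed over the uses of $z$, are therefore at most
$$\frac1a\sum_{j<2\beta/a}\min\Big\{1,\frac{2\beta}j\Big\}\le\frac{2\beta}a\Big(1+\log\frac1a\Big)\le C\beta H\log(2H),$$
$$\frac{10B}\epsilon\sum_{j<2\beta/\epsilon^2}\sqrt{\frac{2\beta}j}\le\frac{40\beta B}{\epsilon^2},$$
$$\frac1{a'}\sum_{\beta/\epsilon^2\le j<2\beta/a'}\frac{2\beta}j\le\frac{2\beta}{a'}\big(1+\log(6144B)\big)\le\frac{C\beta B\log(2B)}{\epsilon^2}.$$
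Summing over $z$ and adding (i) proves (10).

*(iii) Integration over $\epsilon$.* If $\Delta>0$, then $N_\epsilon=N_{\Delta/2}$ for $\epsilon\le\Delta/2$. So (9) and (10) give $\mathbb EG(T)\le C(K_B/\Delta+K_H)$. Using $N_\epsilon\le T$ for $\epsilon\le\sqrt{K_B/T}$ instead gives $\mathbb EG(T)\le C(\sqrt{K_BT}+K_H)$.

*(iv) Collected rewards and costs.* Summing (3) over an episode shows that
$$\Big|\mathbb E_k\sum_{t\in\mathcal E_k}\big(f(z(t))-\bar f(\pi_k)\big)\Big|\le B\qquad(f\in\mathcal F).$$
Hence $\mathbb E\mathcal R_r(T)$ and $\mathbb E\mathcal R_{c_i}(T)$ are at most $\mathbb EG(T)+Bk_T$, and $Bk_T\le CK_H$. ∎

The class $\Pi$ may consist of all stationary policies. Then (10) says that, for every $\epsilon$, the expected number of steps spent on policies that are $\epsilon$-suboptimal or $\epsilon$-infeasible is logarithmic. No discretization has to be chosen.

## 6. Lower Bounds

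Fix $S,A,T$ and numbers $L\ge1$ and $\Delta_0\ge0$. Define the minimax regret
$$\mathcal M=\sup_{r,c,b,\Pi,x(1)}\ \inf_{\text{learners}}\ \sup_p\ \mathbb EG(T).$$
The inner supremum is over kernels that satisfy Assumption 1 with $B\le L$, $H\le SL$ and $\Delta\ge\Delta_0$. A learner may know all these parameters and may change its policy at every step. Put
$$\Psi(K)=\min\{K/\Delta_0,\sqrt{KT}\},\qquad Y=\min\{1/\Delta_0,\sqrt T\},$$
and let $Q=LSA$ and $\ell=1+\lceil\log_2S\rceil$.

**Theorem 11.** *Let $S\ge16$, $A\ge10$, $L\ge4\ell^2$ and $Y\ge Q^{10}$. Then*
$$c_0\,\Psi\Big(LSA\big(S+\log T+\min\{S,\log L\}\log Y\big)\Big)\ \le\ \mathcal M\ \le\ C\,\Psi(K_L).$$
*The lower bound holds with one constraint, a finite class, and all transition probabilities at least $1/(SL)$.*

The two sides differ by at most a factor $C\log(2L)$. If $\log L\le S\le\log T$ and $\Delta_0\le T^{-1/10}$, they agree up to an absolute constant:
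$$\mathcal M\asymp\min\Big\{\frac{L\log L\cdot SA\log T}{\Delta_0},\ \sqrt{L\log L\cdot SA\,T\log T}\Big\}.$$
We leave open the factor $\log L$ in the other regimes, including fixed $\Delta_0$ with $T\to\infty$.

For comparison, without constraints or a restricted class the rate is $\tilde O(\sqrt{LSAT})$ (Boone and Zhang, 2024; Zamir et al., 2026). Theorem 11 shows that no such bound holds for $G(T)$ in problem (1).

**The construction.** Let $d=\lfloor S/4\rfloor-1\ge S/8$. There are two *sinks* $o_\pm$ and $2d$ *readout states* $(i,\pm)$, $1\le i\le d$. The remaining states, at least $S/2$ of them, form a binary tree of depth at most $\ell-1$. The use of a tree follows Jaksch et al. (2010). The cost is 1 at $o_+$, 0 at $o_-$, and $1/2$ elsewhere.

An action consists of a bit, which is its reward, and one of $\lfloor A/2\rfloor$ letters, which governs the motion. If $A$ is odd, add an unused duplicate action. Four letters are called *left*, *right*, *root* and *stay*. A *test* $e$ is a tree node together with one of the other letters. The number of tests is $M\ge\max\{8,SA/22\}$.

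At every step, with probability $1/L$, the chain restarts from a uniformly random state. Otherwise it moves as follows.

- A sink stays where it is.
- At a readout state, *left* leads to $o_+$, *right* leads to $o_-$, and the other letters lead to the root.
- At a tree node, the four named letters do what they say. A move to a missing child leaves the state unchanged.
- A test $e$ leads to $(i,\sigma)$ with probability $w_i(1+\sigma\xi_{e,i})/2$, and otherwise leaves the state unchanged.

The weights $w_i\ge0$ are known and satisfy $\sum_iw_i\le L^{-1/2}$. Only the numbers $\xi_{e,i}\in[-1/2,1/2]$ are unknown. The restarts give $H\le SL$. Two copies of the chain can be coupled at the first restart, which gives $B\le L$.

Let $e$ be a test at node $x$, and let $q,\rho\in[0,1]$ and $v\in\{-1,0,1\}^d$. The policy $\pi(e,q,v,\rho)$ picks the bit 1 with probability $\rho$ in every state, and chooses letters as follows.

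- At $x$, it uses $e$ with probability $q$ and *stay* otherwise.
- At an ancestor of $x$ it descends towards $x$. At other tree nodes it goes to the root.
- At $(i,\sigma)$, it goes to $o_{\sigma v_i}$ if $v_i\ne0$, and to the root if $v_i=0$.
- At a sink it uses *stay*.

**Lemma 12.** *If $Lq\sum_iw_i|v_i|=1$, then this policy has $\bar r=\rho$ and*
$$\bar c=\tfrac12+\kappa Lq\sum_iw_iv_i\xi_{e,i}\qquad\text{for some }\kappa\in[1/48,\,1/2].$$

*Proof.* The reward is clear. With $\gamma=1-1/L$, the invariant law $\mu$ satisfies
$$\mu(i,\sigma)=\frac1{SL}+\gamma\mu(x)qw_i\frac{1+\sigma\xi_{e,i}}2,\qquad\mu(o_\sigma)=\frac1S+L\gamma\sum_{i:v_i\ne0}\mu(i,\sigma v_i).$$
Since $\bar c=\frac12+\frac12(\mu(o_+)-\mu(o_-))$, the formula holds with $\kappa=\gamma^2\mu(x)/2$.

The same equations bound the mass of the sinks by $(2+2d)/S+\mu(x)\le1/2+\mu(x)$. The stationary chain can be outside $\{x,o_+,o_-\}$ only if one of its last $\ell$ transitions was a restart or a move from $x$ to a readout state. This has probability at most $\ell(1/L+\mu(x)L^{-1/2})\le1/4+\mu(x)$. Therefore $1\le3/4+3\mu(x)$, that is, $\mu(x)\ge1/12$. Finally, $\gamma^2\ge1/2$. ∎

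Let $J_0=\min\{d,\lfloor\frac12\log_2L\rfloor\}$. We treat the three values $K=QS$, $K=Q\log T$ and $K=QJ_0\log Y$ separately. The hypotheses give $L\ge100$, $Q\ge16000$ and $T\ge Q^{20}$. So each of these values, and also $K_L$, is at most $Q^2\log T\le\sqrt T$. For each $K$, set
$$\epsilon=\max\{64\Delta_0,\sqrt{K/T}\}.$$
Then
$$\epsilon\le\tfrac12,\qquad T\ge K/\epsilon^2,\qquad K/\epsilon\ge\Psi(K)/64.\tag{12}$$
The next two lemmas are proved in Sections 9 and 10.

**Lemma 13.** *There is an absolute constant $d_0$ such that $\mathcal M\ge c_0K/\epsilon$ when $K=QS$ and $d\ge d_0$.*

**Lemma 14.** *$\mathcal M\ge c_0K/\epsilon$ when $K=QJ\Lambda$ and $(J,\Lambda)$ is either $(1,\log T)$ or $(J_0,\log Y)$.*

*Proof of Theorem 11.* The function $\Psi$ is increasing and subadditive, and $J_0\ge c_0\min\{S,\log L\}$. If $d<d_0$, then $QS\le CQ\log T$. The lower bound thus follows from the two lemmas and (12).

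The upper bound follows from Theorem 10. Its additive term is absorbed because $K_{SL}\le S^2K_L$ and $\Psi(K_L)/K_L\ge\min\{Y,T^{1/4}\}\ge S^2$. ∎

## 7. Computational Issues

The analysis uses (5) only through Lemma 6. That lemma also holds if step (i) maximizes $\nu(r)$ over the triples with zero penalty, and picks any policy when there is no such triple. Theorem 10 therefore covers this variant, which is a constrained form of KL-UCRL (Filippi et al., 2010).

Take as variables the flows $\nu(z)\theta_z(y)$. Zero penalty requires the flow vector of each $z$ to lie in the cone over a KL ball, and this cone is convex. For a fixed policy, the objective and all other constraints are linear. A finite class thus needs $|\Pi|$ convex programs per episode. The class of all stationary policies needs only one.

## 8. Proof of Lemma 5

Realize the successive outcomes of each pair $z$ as an i.i.d. sequence with law $p_z$. Let $\hat P_n$ be the empirical law of its first $n$ terms. Lemma 15 and Markov's inequality give
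$$\mathbb P\big(nKL(\hat P_n,p_z)>\beta(t)\big)\le2^Se^{-\beta(t)/2}\le(SAt)^{-4}.$$
Take a union bound over $z$ and $n\le t$. ∎

## 9. Proof of Lemma 13

We hide one useful test among $M$, and make each test take order $Ld/\epsilon^2$ samples to classify. Nearly orthogonal sign vectors also underlie the reward-free lower bound of Jin et al. (2020). The mixture estimate below is a second-moment form of soft covering (Wyner, 1975).

*(i) A set of sign vectors.* Take $w_i=1/(dL)$, and put
$$N=\lfloor e^{d/10^5}\rfloor,\qquad n=\lfloor L\log N/(2\epsilon^2)\rfloor.$$
For $\omega\in\{\pm1\}^d$, let $P_\omega$ be the law of $n$ independent outcomes of a test with $\xi_e=-\epsilon\omega$, ignoring restarts. Let $P_\circ$ be the corresponding law for $\xi_e=0$. Write $P_V$ for the average of $P_\omega$ over $\omega\in V$, and $\bar P$ for the average over the whole cube.

Let $V$ consist of $N$ independent uniform sign vectors. For every $\omega$, we have $\sum P_\omega^2/P_\circ=(1+\epsilon^2/L)^n$. By Cauchy–Schwarz and independence,
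$$\mathbb E\|P_V-\bar P\|_1^2\le\mathbb E\sum\frac{(P_V-\bar P)^2}{P_\circ}\le\frac{(1+\epsilon^2/L)^n}N\le N^{-1/2}.$$
By Hoeffding's inequality, all pairs of different members of $V$ have inner product at most $d/100$, except with probability $N^2e^{-d/20000}$. For the same reason, the set
$$V'=\{\omega:\langle\omega,v\rangle\le d/100\text{ for all }v\in V\}$$
misses at most a fraction $Ne^{-d/20000}$ of the cube. This fraction also bounds the total variation distance between $P_{V'}$ and $\bar P$.

All three error bounds depend only on $d$ and tend to zero. So for $d\ge d_0$ we can fix a set $V$ with pairwise inner products at most $d/100$ such that $P_V$ and $P_{V'}$ are within $1/4$ in total variation.

*(ii) The instances.* Let $\Pi$ consist of the policies $\pi(e,1,v,0)$, for all tests $e$ and all $v\in V$. Take the budget $b=1/2-\epsilon/48$, and let $\xi_e=-\epsilon\omega_e$. By Lemma 12, $\pi(e,1,v,0)$ is feasible if $v=\omega_e$. If $\langle v,\omega_e\rangle\le d/100$, its cost exceeds $b$ by at least $\epsilon/48-\epsilon/200\ge\epsilon/64$.

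Under $\mathbb P_0$, draw all the $\omega_e$ independently and uniformly from $V'$. Under $\mathbb P_e$, draw $\omega_e$ from $V$ instead. Every instance drawn under $\mathbb P_e$ has exactly one feasible policy, and its gap is at least $\epsilon/64\ge\Delta_0$. The law $\mathbb P_0$ serves only for comparison.

*(iii) The search.* Put $T'=\min\{T,\lfloor Mn/2\rfloor\}$. By (12), $T'\ge c_0K/\epsilon^2$. Let $T_e$ count the times $t\le T'$ at which the learner selects a policy with test $e$. Some $e$ has $\mathbb E_0T_e\le T'/M$, and then the event $E=\{T_e\le2T'/M\}$ has $\mathbb P_0(E)\ge1/2$.

Since $2T'/M\le n$, the event $E$ is determined by the first $n$ outcomes of $e$ and by independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_e$. Hence $\mathbb P_e(E)\ge1/4$. On $E$, at least $3T'/4$ selections involve other tests. So
$$\mathbb E_eG(T)\ge\frac14\cdot\frac{3T'}4\cdot\frac\epsilon{64}\ge c_0K/\epsilon,$$
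and some instance in the support of $\mathbb P_e$ has at least this regret. ∎

## 10. Proof of Lemma 14

Each test gets $J$ policies, and those with higher reward use the test less often. The learner has to rule out each level at its own slow rate, because the faster policies give up too much reward.

*(i) The instances.* Let $w_i=2^{i-1}/L$ for $i\le J$, and $w_i=0$ otherwise. Then $\sum_iw_i\le2^J/L\le L^{-1/2}$. Take $b=1/2$. With $v^{(i)}$ the $i$-th unit vector, the class consists of
$$\pi_{e,i}=\pi(e,\,2^{1-i},\,v^{(i)},\,i/J)\qquad(e\text{ a test},\ 1\le i\le J)$$
and one baseline policy with $q=0$, $v=0$ and $\rho=0$. By symmetry, the baseline has cost $1/2$.

In the base instance $p$, every $\xi_{e,i}$ equals $\epsilon$. By Lemma 12, the baseline is optimal and every other policy has loss at least $\epsilon/48$. The alternative $p^{e,i}$ changes the single entry $\xi_{e,i}$ to $-\epsilon$. This makes $\pi_{e,i}$ feasible, so $r^\star=i/J$. All these instances have gap at least $\min\{\epsilon/48,1/J\}\ge\Delta_0$.

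We may assume that the learner has $\mathbb EG(T)\le R:=K/(384\epsilon)$ on all of them, since otherwise we are done. By (12), $R\le\epsilon T/384$. Under $p$, the expected number of selections other than the baseline is then at most $T/8$. Hence
$$\mathbb P_p(\text{the baseline is selected at least }T/2\text{ times})\ge3/4.\tag{13}$$

*(ii) One test and one level.* Put $n=L\Lambda/(64\epsilon^2)$. Put $n'=T/2$ in the first case of the lemma and $n'=\epsilon^{-2}$ in the second. In both cases $n'\le T/2$.

Fix $(e,i)$. Let $T_{e,j}(t)$ count the selections of $\pi_{e,j}$ up to time $t$, and let
$$F_{e,i}(t)=\sum_{j\ge i}2^{i-j}\,T_{e,j}(t).$$
Let $W(t)$ count the selections up to time $t$ of policies with reward below $i/J$. Let $\tau$ be the first time at which $F_{e,i}(t)\ge n$, $W(t)\ge n'$ or $t=T$. Put $E=\{W(\tau)\ge n'\}$.

Under $p^{e,i}$, each selection counted by $W$ loses at least $1/J$. Thus
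$$\mathbb P_{p^{e,i}}(E)\le RJ/n'\le e^{-\Lambda/4}.\tag{14}$$
To check the last inequality in the first case, note that $R/n'\le\sqrt{K/T}\le T^{-1/4}$. In the second case, we have $\epsilon\le\sqrt K/Y$, $J\le\sqrt K$ and $K\le Q^2\log Y\le Y^{1/3}$. So $RJ/n'\le KJ\epsilon\le K^2/Y\le Y^{-1/4}$.

The kernels $p$ and $p^{e,i}$ differ only at the test $e$. By convexity, the restarts can only reduce the KL divergence there, so it is at most
$$w_i\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4w_i\epsilon^2.$$
A selection of $\pi_{e,j}$ uses $e$ with probability at most $2^{1-j}$. It therefore contributes at most $2^{i-j}\cdot4\epsilon^2/L$ in expectation. Selections with $j<i$ occur only in the second case, and they are counted by $W$. Using $2^J\le\sqrt L$ and $L\ge100$,
$$\mathbb E_p\sum_{t\le\tau}KL\big(p_{z(t)},p^{e,i}_{z(t)}\big)\le\frac{4\epsilon^2}L\Big(n+1+2^J(n'+1)\mathbf 1\{J>1\}\Big)\le\frac\Lambda{16}+2.$$
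Lemma 17 and (14) now give $\mathbb P_p(E)\,\Lambda/4\le\Lambda/16+2+\log2$. Since $\Lambda\ge10\log Q>96$, we get $\mathbb P_p(E)\le1/2$.

If the event in (13) holds and $E$ fails, then $F_{e,i}(\tau)\ge n$. This has probability at least $1/4$, so $\mathbb E_pF_{e,i}(T)\ge n/4$.

*(iii) Summation.* We have $\sum_iF_{e,i}(T)\le2\sum_jT_{e,j}(T)$. Therefore
$$\mathbb E_pG(T)\ge\frac\epsilon{48}\sum_{e,j}\mathbb E_pT_{e,j}(T)\ge\frac\epsilon{48}\cdot\frac{MJn}8\ge c_0K/\epsilon.\qquad∎$$

## 11. Auxiliary Results

**Lemma 15** (Agrawal, 2020, Theorem I.3). *If $\hat P_n$ is the empirical law of $n$ independent samples from a law $P$ on $S$ points, then $\mathbb E\exp\big(\tfrac n2KL(\hat P_n,P)\big)\le2^{S-1}$.*

The next lemma combines a Hellinger bound on differences of means, of the kind used by Wang et al. (2024), with a total-variance argument (Azar et al., 2013).

**Lemma 16.** *Let $h:X\to[0,\Gamma]$.*

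*(a) For any laws $P,P'$ on $X$, $|(P'-P)h|\le\Gamma\sqrt{\mathrm{He}(P,P')}$.*

*(b) Let $\pi\in\Pi$ and $\mu=\mu_\pi$, and suppose $h-P_\pi h\le1$. For a kernel $\theta$ and a set $Z'\subseteq Z$, let $D\ge\sum_{z\in Z'}\mu(z)\mathrm{He}(p_z,\theta_z)$. Then*
$$\sum_{z\in Z'}\mu(z)|(\theta_z-p_z)h|\le\sqrt{8\Gamma D}+\Gamma D.$$

*Proof.* Cauchy–Schwarz gives $\|P'-P\|_1\le2\sqrt{\mathrm{He}(P,P')}$, and (a) follows.

For (b), apply the identity $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ to the function $h-Ph$. This yields
$$|(P'-P)h|\le2\sqrt{\mathrm{Var}_P(h)\,\mathrm{He}(P,P')}+\Gamma\,\mathrm{He}(P,P').\tag{15}$$
By invariance and Jensen's inequality,
$$\sum_z\mu(z)\mathrm{Var}_{p_z}(h)\le\mu\big(h^2-(P_\pi h)^2\big)\le2\mu\big(h\,(h-P_\pi h)\big)\le2\Gamma.$$
Sum (15) over $Z'$ with weights $\mu(z)$, and apply Cauchy–Schwarz. ∎

The last lemma is the standard change of measure; see Kaufmann et al. (2016) for the bandit form.

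**Lemma 17.** *Run one learner on two kernels $p,p'$ from the same state. If $\tau$ is a bounded stopping time and $E$ is determined by the history up to $\tau$, then*
$$\mathbb E_p\sum_{t\le\tau}KL(p_{z(t)},p'_{z(t)})\ge\mathbb P_p(E)\log\frac1{\mathbb P_{p'}(E)}-\log2.$$

*Proof.* By the chain rule, the left side bounds the divergence between the laws of the stopped history. By data processing, it also bounds the divergence between the laws of $\mathbf 1_E$. The latter is at least the right side, since binary entropy is at most $\log2$. ∎

## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
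- L. Chen, R. Jain and H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. *ICML*, 2022.
- T. Chen, A. Gangrade and V. Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022.
- G. E. Cho and C. D. Meyer. Markov chain sensitivity measured by mean first passage times. *Linear Algebra Appl.*, 2000.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.
- Y. Efroni, S. Mannor and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- S. Filippi, O. Cappé and A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. *Allerton*, 2010.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
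- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Autom. Control*, 1982.
- A. Mete, R. Singh, X. Liu and P. R. Kumar. Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*, 2021.
- R. Singh. Reward biased maximum likelihood estimation for learning in constrained MDPs. arXiv preprint, May 2021.
- F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. arXiv:2410.02275, 2024.
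- K. Wang, O. Oertell, A. Agarwal, N. Kallus and W. Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*, 2024.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- K. Yu, S. Bae and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Q. Zuo, F. E. Stradi, L. Xue and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.
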